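# Value Equivalence Suffices for Efficient Exploration under Coverability

Claude

*Autonomous unpublished manuscript*

## Abstract

The value equivalence (VE) principle allows a model to be wrong about its environment as long as it is right about values. The theory of VE describes how well an agent plans once it has such a model. It says little about how much experience the agent needs. Standard model-based guarantees for exploration do not apply, because they assume that the model class contains the environment, whereas a VE model may assign probability zero to what the agent observes. We show that this assumption can be dropped. Suppose that one of $N$ models is approximately VE for all deterministic policies. Then $O(ACH^2\log N/\epsilon^2)$ episodes suffice to find an $\epsilon$-optimal policy, where $A$ is the number of actions, $H$ is the horizon and $C$ is the coverability of the environment. The factor $AC/\epsilon^2$ is necessary. Our algorithm has the models examine one another: each helps to test the others, and is penalized when its help is misleading. The same idea gives a model-free theorem. Under coverability, any function class that represents the action values of all deterministic policies supports online learning with polynomially many episodes. This requires no linearity, Bellman completeness, density ratios or resets.

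## 1 Introduction

A model-based reinforcement learning (RL) agent learns a simulator of its environment and plans with it. In a complex environment no model within the agent's capacity will be accurate. Agents such as MuZero [Schrittwieser et al., 2020] respond by training models to predict values and ignoring the rest of the dynamics.

Grimm et al. [2020, 2021] formalized this practice as the *value equivalence* (VE) principle. They proved that a model which reproduces the values of all deterministic policies is sufficient for optimal planning. Grimm et al. [2022] added error tolerances and bounded the planning loss of approximately VE models. They also observed experimentally that the capacity of a model limits the tolerance it can reach. These results take the VE model as given. An agent, however, starts with a class of models, does not know which of them is VE, and must collect its own data. This raises a basic question: *is a class that contains a VE model as useful for learning as a class that contains the environment?*

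There is a concrete obstacle. A VE model has to predict accurately how often policies reach the states where the choice of action matters. It need not do so elsewhere. An incorrect model may claim that actions matter at entirely different states, and it has to be refuted there. No model in the class need describe those states correctly, and the agent does not know which states they are. Testing the models one at a time avoids the problem, but costs a number of episodes proportional to the size of the class.

In this work we answer the question positively for environments of bounded *coverability* [Xie et al., 2023]. Coverability requires only that a good exploratory distribution exist. Our method, which we call *cross-examination*, gives each model two roles. As a *defendant*, it is penalized for its Bellman errors. As a *witness*, it says how data from one policy should be reweighted to test another, and is penalized when this testimony proves wrong. A model testifies only where it believes that actions matter. The VE model is therefore safe in both roles (Propositions 1 and 2), while coverability ensures that most errors have many witnesses.

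The resulting sample complexity is logarithmic in the number of models and independent of the number of states (Theorem 1). It has the same form as the bound of Xie et al. [2023] under Bellman completeness. We then show that the agent does not have to represent a model at all. If a low-rank VE model merely *exists*, a class containing the optimal action-value function is enough (Theorem 2). It follows that realizability of all policies' action values and coverability together make online RL tractable for arbitrary function classes (Corollary 1). To our knowledge, earlier guarantees from value realizability and coverability alone needed a simulator with resets [Mhammedi et al., 2024]. Without resets, all-policy realizability was known to suffice for linear classes with given features [Weisz et al., 2023].

## 2 Background

We consider an episodic Markov decision process. Its finite state space is split into layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, and its action set $\mathcal A$ has $A$ elements. Taking action $a$ at $s\in\mathcal S_h$ produces a random reward and a next state $s'\sim p(\cdot|s,a)$ in $\mathcal S_{h+1}$, with a joint law that depends only on $(s,a)$. The episode ends after layer $H$. Rewards are non-negative and sum to at most $1$ from any starting state.

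We write $v_\pi$ and $q_\pi$ for the undiscounted value and action-value functions of a policy $\pi$, and $\mu_\pi(s)$ for the probability that $\pi$ visits $s$. The set of deterministic policies is $\Pi_{\det}$. We fix a policy $\pi_*\in\Pi_{\det}$ that is optimal at every state, with values $v_*$ and $q_*$. The *gap* at a state is
$$g_*(s)\equiv\max_a q_*(s,a)-\min_a q_*(s,a).$$

A *model* $\tilde m=(\tilde r,\tilde p)$ consists of rewards and transitions on the same layers. Quantities computed in a model carry a tilde. A model has *rank* at most $d$ if each layer's transition matrix, with rows indexed by state-action pairs, does. Following Grimm et al. [2022], the *approximate proper value equivalent* (APVE) members of a model class $\mathcal M$ are
$$\mathcal M^\infty(\Pi_{\det};\eta)\equiv\{\tilde m\in\mathcal M:\|\tilde v_\pi-v_\pi\|\le\eta\ \ \forall\pi\in\Pi_{\det}\},\tag{1}$$
where $\|\cdot\|$ is the $\ell_\infty$-norm. This is the episodic form of their discounted definition. We call such models $\eta$-APVE.

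The environment has *coverability* at most $C$ if
$$\sum_{s\in\mathcal S_h}\max_\pi\mu_\pi(s)\le C\qquad\text{for every }h.\tag{2}$$
Equivalently, some distribution on each layer dominates every $\mu_\pi$ up to a factor $C$ [Xie et al., 2023]. The agent knows $C$ but not this distribution.

The agent interacts only by running episodes from $s_1$. We say that it *finds an $\epsilon$-optimal policy* if its output $\hat\pi$ satisfies $\mathbb E[v_*(s_1)-v_{\hat\pi}(s_1)]\le\epsilon$. A guarantee with probability $1-\delta$ follows by making $O(\log(1/\delta))$ independent runs at accuracy $\epsilon/4$ and comparing the outputs by their empirical returns.

## 3 Decision states

Fix $\epsilon\in(0,1]$ and set $\alpha\equiv\epsilon/(8H)$. The agent holds $N\ge2$ *hypotheses* $f_j:\mathcal S\times\mathcal A\to[0,1]$ about $q_*$. When it has a model class, $f_j$ is the optimal action-value function of the $j$-th model, clipped to $[0,1]$. We write $u_j(s)\equiv\max_af_j(s,a)$, with $u_j=0$ after the episode ends.

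**Definition 1. (Decision States)** *The decision states of hypothesis $j$ are*
$$D_j\equiv\{s_1\}\cup\{s:\max_af_j(s,a)-\min_af_j(s,a)>\alpha\}.$$
*The policy $\pi_j\in\Pi_{\det}$ is greedy for $f_j$ on $D_j$ and takes a fixed default action $\bar a$ elsewhere. We abbreviate $\mu_{\pi_j}$ to $\mu_j$.*

The idea of passing over unimportant states with a default action is due to Weisz et al. [2023]. The next result shows what an APVE model knows about the remaining states.

**Proposition 1.** *If $\tilde m$ is $\eta$-APVE, then $\|\tilde q_*-q_*\|\le\eta$. Moreover, for all $\pi\in\Pi_{\det}$, all $h$ and all $W\subseteq\mathcal S_h$,*
$$\Big|\sum_{s\in W}\big(\mu_\pi(s)-\tilde\mu_\pi(s)\big)g_*(s)\Big|\le4\eta.\tag{3}$$

Proofs of all propositions are in Appendix A.1. Proposition 1 says that the visitation probabilities of an APVE model can be trusted in proportion to the gap. The model also knows the gap, so it knows where it can be trusted.

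From now on, $\circ$ denotes the unknown index of a hypothesis with $\|f_\circ-q_*\|\le\eta\le\alpha/4$. In particular,
$$g_*(s)\ge\alpha/2\qquad\text{for all }s\in D_\circ\setminus\{s_1\}.\tag{4}$$

### 3.1 Errors between decisions

We attribute all Bellman errors of a hypothesis to its own decision states. A *probe* of policy $\pi$ at layer $h$ is an episode that follows $\pi$ until it reaches $s_h$, takes a uniformly random action there, and takes $\bar a$ afterwards. Let $\tau_j$ be the first time $t>h$ with $s_t\in D_j$, or $H+1$ if there is none. Define
$$Z_j\equiv A\cdot\mathbf 1\{s_h\in D_j,\ a_h=\pi_j(s_h)\}\sum_{t=h}^{\tau_j-1}\big(f_j(s_t,a_t)-r_t-u_j(s_{t+1})\big).\tag{5}$$
One probe yields $Z_j$ for every $j$. Given $s_h=s$, the joint law of these variables does not depend on $\pi$. We call $b_j(s)\equiv\mathbb E[Z_j\,|\,s_h=s]$ the *residual* of $j$ at $s$. It vanishes outside $D_j$.

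**Proposition 2.** *For every hypothesis $j$ and state $s$:*

1. *$|Z_j|\le3A$, $\ \mathbb E[Z_j^2\,|\,s_h=s]\le9A\cdot\mathbf 1\{s\in D_j\}$, and $-3\le b_j(s)\le1$.*
2. *$u_j(s_1)-v_{\pi_j}(s_1)\le H\alpha+\sum_{s'\in\mathcal S}\mu_j(s')b_j(s')$.*
3. *$|b_\circ(s)|\le2H\eta$.*

A hypothesis that promises more than its policy delivers therefore has a positive average residual under *its own* policy. The difficulty is to expose many such hypotheses at once, without running each of their policies.

## 4 Cross-examination

The agent maintains a distribution $\nu$ with full support over the hypotheses. In each round it independently draws a uniform layer $h$ and an index $J\sim\nu$, and probes $\pi_J$ at layer $h$. The mean of $Z_J$ is then
$$B(\nu)\equiv\frac1H\sum_j\nu_j\sum_{s\in\mathcal S}\mu_j(s)b_j(s).$$
Our aim is to divide the blame for this error among the hypotheses so that almost none of it falls on $\circ$. We first show that this is enough for learning, and then give two ways to do it.

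### 4.1 From losses to policies

**Definition 2. (Admissible Rule)** *A rule that turns a round's probes into losses $\ell_1,\dots,\ell_N$ is admissible with rate $\lambda\in(0,\alpha]$ if, for every $\nu$, we have $|\ell_j|\le1/(2\lambda)$ for all $j$, and*
$$\mathbb E\sum_j\nu_j\big(\ell_j-2\lambda\ell_j^2\big)\ge B(\nu)-\alpha,\tag{6}$$
$$\mathbb E\,\ell_\circ\le\alpha.\tag{7}$$

Given such a rule, the agent starts from the uniform distribution. After each round it updates
$$\nu_j\ \leftarrow\ \nu_j\exp\big(-\lambda\,(\ell_j-u_j(s_1)/H)\big)\tag{8}$$
and renormalizes. After $T$ rounds it outputs the policy $\pi_J$ of a uniformly chosen round. This is the exponential weights algorithm [Cesa-Bianchi and Lugosi, 2006], with an optimistic term of the kind used by Zhang [2022].

**Proposition 3.** *With an admissible rule of rate $\lambda$, the agent finds an $\epsilon$-optimal policy in $T=\lceil\ln N/(\lambda\alpha)\rceil$ rounds.*

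Both of our rules use the total weight of the witnesses at a state,
$$n(s)\equiv\sum_k\nu_k\mathbf 1\{s\in D_k\}.$$
Ratios with a zero denominator are read as zero. Coverability enters through the bound
$$\sum_j\nu_j\mu_j(s)\mathbf 1\{s\in D_j\}\le n(s)\max_\pi\mu_\pi(s).\tag{9}$$
By Eqs. 2 and 9, for any $K\ge1$ the probed state lies in $D_J$ and has $n(s)<1/K$ with probability at most $C/K$. In other words, a hypothesis rarely makes a decision at a state with few witnesses.

### 4.2 Models as witnesses

Suppose that the hypotheses come from models, and let $\mu^k_j(s)$ be the probability that $\pi_j$ visits $s$ in model $k$. The testimony of model $k$ is its estimate of the importance weight needed to test $j$:
$$\omega_{kj}(s)\equiv\frac{\mu^k_j(s)\mathbf 1\{s\in D_j\}}{\sum_i\nu_i\,\mu^k_i(s)\mathbf 1\{s\in D_i\}}.$$
The agent averages this over the witnesses at $s$:
$$\omega_j(s)\equiv\frac1{n(s)}\sum_k\nu_k\mathbf 1\{s\in D_k\}\,\omega_{kj}(s).$$
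Note that $\sum_j\nu_j\omega_{kj}(s)\le1$ and $\sum_j\nu_j\omega_j(s)\le1$.

Let $K\equiv10C/\alpha$. The agent runs one probe. With all functions evaluated at the probed state $s=s_h$, it sets
$$\chi_j\equiv\mathbf 1\{s\in D_j,\ n\ge1/K,\ \omega_j\le K\},\qquad Y_j\equiv\chi_j\,(Z_j-\omega_j/K).$$
The loss is $\ell_j\equiv\ell_j^{\rm def}+\ell_j^{\rm wit}$, where
$$\ell^{\rm def}_j\equiv\mathbf 1\{s\in D_J\}\,\chi_j\,\omega_jZ_j,\qquad
\ell^{\rm wit}_k\equiv\frac{\mathbf 1\{s\in D_J\cap D_k\}}{n}\Big(Y_J-\sum_j\nu_j\omega_{kj}Y_j\Big).\tag{10}$$

The defendant's loss is its reweighted residual. This is nearly zero on average for a correct hypothesis, whatever the weights are. The witness's loss compares the error of the policy that was actually run with the witness's reweighted estimate of it. This is nearly zero on average for a witness whose visitation probabilities are right. The two losses fit together exactly:
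$$\sum_j\nu_j\ell_j=Y_J+\frac{\mathbf 1\{s\in D_J\}}K\sum_j\nu_j\chi_j\omega_j^2.\tag{11}$$
Eq. 11 holds even when every witness at $s$ is wrong. Whatever the weights fail to charge to the defendants is charged to the witnesses. The last term comes from the offset $\omega_j/K$ in $Y_j$, and it pays for the variance caused by large weights.

**Proposition 4.** *If model $\circ$ is $\eta$-APVE with $\eta\le\alpha^3/(1300C)$, then the rule in Eq. 10 is admissible with rate $\lambda=\alpha/(360AC)$.*

### 4.3 Witnesses without models

An action-value function cannot supply importance weights. It can still make a testable claim, namely that visitation probabilities have low rank on its decision states.

**Definition 3. (Decision Rank)** *Let $d\ge1$. The environment has decision rank at most $d$ with tolerance $\eta$ if, for every $h\ge2$, the matrix*
$$G_h(\pi,W)\equiv\sum_{s\in W}\mu_\pi(s)g_*(s),\qquad\pi\in\Pi_{\det},\ W\subseteq\mathcal S_h,$$
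*is entrywise within $\eta$ of a matrix of rank at most $d$.*

States with zero gap do not contribute to $G_h$. The transition matrices can thus have arbitrarily large rank while the decision rank stays small.

**Proposition 5.**

1. ***(Low-rank VE model)*** *If some model of rank at most $d$ is $\eta$-APVE, then the decision rank is at most $d$ with tolerance $4\eta$.*
2. ***(All-policy realizability)*** *If every $q_\pi$ with $\pi\in\Pi_{\det}$ is within $\eta$ of one of $f_1,\dots,f_N$, then the decision rank is at most $d=\lfloor\log_2N\rfloor$ with tolerance $2(d+1)^2\eta$.*

For the second rule, let $K\equiv2C/\alpha$ and $\kappa\equiv d/\alpha$, and define
$$w_k(s)\equiv\frac{\mathbf 1\{s\in D_k,\ n(s)\ge1/K\}}{n(s)}.$$
The agent runs two independent probes with the same $h$ and $J$, obtaining $(s,Z)$ and $(s',Z')$. Let $X_{jk}\equiv w_k(s)Z_j$ and $X'_{jk}\equiv w_k(s')Z'_j$. The loss is again $\ell_j\equiv\ell^{\rm def}_j+\ell^{\rm wit}_j$, now with
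$$\ell^{\rm def}_j\equiv\kappa\sum_k\nu_kX_{jk}X'_{jk},\qquad
\ell^{\rm wit}_k\equiv X_{Jk}-\kappa\sum_j\nu_jX_{jk}X'_{jk}.\tag{12}$$

To interpret these losses, consider the matrix
$$M_k(i,j)\equiv\sum_{s\in\mathcal S_h}\mu_i(s)w_k(s)b_j(s).\tag{13}$$
It records the residual of $j$ under the policy of $i$, on the decision states of $k$. Defendant $j$ pays for its squared residual under the other policies. Witness $k$ pays when $M_k$ has a large diagonal but is small elsewhere, that is, when hypotheses fail under their own policies and pass under the others. A low-rank matrix cannot behave in this way.

**Proposition 6.** *Suppose that $\|f_\circ-q_*\|\le\eta$ and that the decision rank is at most $d$ with tolerance $\eta$, where $\eta\le\alpha^3/(192C\sqrt d)$. Then the rule in Eq. 12 is admissible with rate $\lambda=\alpha/(2052A^2K^2\kappa^2)$.*

## 5 Bounds on sample complexity

We now combine these results. Throughout, the environment has coverability at most $C$, and $c>0$ denotes a small absolute constant that may differ between statements.

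**Theorem 1.** *Let $\mathcal M$ be any class of $N$ models such that $\mathcal M^\infty(\Pi_{\det};\eta)\neq\emptyset$ for some $\eta\le c\,\epsilon^3/(CH^3)$. Then cross-examination finds an $\epsilon$-optimal policy in*
$$O\Big(\frac{ACH^2\log N}{\epsilon^2}\Big)$$
*episodes.*

*Proof.* Let $\circ$ index an $\eta$-APVE model. Proposition 1 gives $\|f_\circ-q_*\|\le\eta$. By Proposition 4, the rule in Eq. 10 is admissible with $\lambda=\alpha/(360AC)$. By Proposition 3, it suffices to run $\lceil360AC\ln N/\alpha^2\rceil$ rounds of one episode each. ∎

Theorem 1 places no restriction on the form of the models. Their capacity enters only through $\log N$, the number of bits needed to name one. Given an upper bound $\eta$ on the best tolerance in the class, tuning $\epsilon$ for a budget of $T$ episodes gives expected suboptimality
$$O\Big(H\sqrt{AC\log N/T}+H(C\eta)^{1/3}\Big).$$
Enlarging the class raises the first term and may lower the second.

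**Theorem 2.** *Let $\mathcal F$ be a class of $N$ functions, one of which is within $\eta$ of $q_*$. Suppose that the decision rank is at most a known $d$ with tolerance $\eta$, where $\eta\le c\,\epsilon^3/(CH^3\sqrt d)$. Then cross-examination finds an $\epsilon$-optimal policy in*
$$O\Big(\frac{A^2C^2d^2H^6\log N}{\epsilon^6}\Big)$$
*episodes. The same conclusion holds if the decision rank assumption is replaced by the existence of an $\eta$-APVE model of rank at most $d$.*

*Proof.* By Propositions 3 and 6, it suffices to run $\lceil8208A^2C^2d^2\ln N/\alpha^6\rceil$ rounds of two episodes each. The last sentence follows from the first part of Proposition 5. ∎

The agent in Theorem 2 never represents the low-rank model and is given no class that contains it. The second part of Proposition 5 removes the rank assumption altogether when $\mathcal F$ represents all policies.

**Corollary 1.** *Let $\mathcal F$ be any class of $N$ functions such that every $q_\pi$ with $\pi\in\Pi_{\det}$ is within $\eta\le c\,\epsilon^3/(CH^3\log^{5/2}N)$ of $\mathcal F$. Then cross-examination finds an $\epsilon$-optimal policy in $O(A^2C^2H^6\log^3N/\epsilon^6)$ episodes.*

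Because these results tolerate error, they also apply to infinite classes through sufficiently fine finite covers.

## 6 Model capacity and the need for coverability

If a class contains the environment, then any structure shared by its models is inherited by the environment. One might hope that simple VE models also make exploration easy, so that coverability is unnecessary. A standard tree construction (see Krishnamurthy et al. [2016]) shows otherwise.

**Proposition 7.** *Let $A,H\ge2$, $\epsilon\le1/16$ and $C=A^{H-1}$. There are $AC$ environments of coverability $C$ and a class of $AC$ models with the following properties.*

1. *Every model has rank at most $2$ and coverability at most $2$.*
2. *Each environment has a $0$-APVE model in the class.*
3. *An agent that finds an $\epsilon$-optimal policy in all of these environments needs more than $AC/(512\epsilon^2)$ episodes.*

The factor $AC/\epsilon^2$ in Theorem 1 is therefore optimal, and $C$ must be a property of the environment. Value equivalence reduces what the agent has to represent, but the agent still has to search the real environment.

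## 7 Related work

Our starting point is the approximate theory of VE [Grimm et al., 2022], which builds on Grimm et al. [2020, 2021] and is related to value-aware model learning [Farahmand et al., 2017]. Exploration has been studied with value-targeted model fitting [Ayoub et al., 2020] and with lossy VE compression of posterior samples [Arumugam and Van Roy, 2022]. The guarantees in those works use a class or a prior that contains the environment. The same is true of the model-based results of Sun et al. [2019] and Amortila et al. [2024b].

Xie et al. [2023] introduced coverability. For Bellman-complete classes they proved a sample complexity of $\tilde O(C_{\rm cov}H^2\log|\mathcal F|/\epsilon^2)$, where $C_{\rm cov}$ is a state-action coefficient. When it is taken over all policies, $C_{\rm cov}$ is $A$ times the smallest $C$ in Eq. 2, so Theorem 1 has the same rate. Amortila et al. [2024a] replaced completeness with a class containing the true density ratios at all states. Our defendant's loss in Eq. 10 is a density-ratio test of their kind. The new ingredient is the witness's loss, which lets the test work where no available ratio is correct. Mhammedi et al. [2024] showed that realizability of $q_*$ and coverability suffice when the agent can reset to visited states.

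The closest work on all-policy realizability is that of Weisz et al. [2023], who proved that online learning is tractable when all $q_\pi$ are linear in known features. Besides the default action, we borrow their observation that value differences between policies reveal expectations over the states where actions matter. Their bound needs no coverability and does not depend on $A$, so Corollary 1 does not subsume it. Their method relies on linearity, as do the later results of Tkachuk et al. [2024] and Mhammedi [2025]. For general classes, Foster et al. [2022] showed that all-policy realizability and concentrability do not suffice for learning from offline transitions. Corollary 1 shows that the corresponding online assumptions do suffice.

Decision rank is related to Bellman rank [Jiang et al., 2017], which concerns residuals on all states. The random action in our probes comes from that work. Our witnesses resemble experts that may abstain [Freund et al., 1997].

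## 8 Conclusion and future work

We showed that, under coverability, a model class needs only one approximately value-equivalent member to support efficient exploration. The argument penalizes a hypothesis both for its own errors and for failing to reveal the errors of others. Applied to value functions, it shows that all-policy realizability suffices for online learning with arbitrary function classes under the same condition.

Our guarantees are statistical. The algorithms enumerate the hypotheses, and the first also computes visitation probabilities in each model. We do not expect the exponents in Theorem 2, or the dependence on $\eta$, to be optimal. Theorem 1 also assumes VE for all deterministic policies, including those that react to irrelevant features of the state. It would be valuable to determine which smaller sets of policies suffice for exploration.

## References

P. Amortila, D. J. Foster, N. Jiang, A. Sekhari, and T. Xie. Harnessing density ratios for online reinforcement learning. *ICLR*, 2024a.

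P. Amortila, D. J. Foster, and A. Krishnamurthy. Scalable online exploration via coverability. *ICML*, 2024b.

D. Arumugam and B. Van Roy. Deciding what to model: Value-equivalent sampling for reinforcement learning. *NeurIPS*, 2022.

A. Ayoub, Z. Jia, C. Szepesvári, M. Wang, and L. Yang. Model-based reinforcement learning with value-targeted regression. *ICML*, 2020.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

A. Farahmand, A. Barreto, and D. Nikovski. Value-aware loss function for model-based reinforcement learning. *AISTATS*, 2017.

D. J. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.

Y. Freund, R. E. Schapire, Y. Singer, and M. K. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.

S. A. Goreinov and E. E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemporary Mathematics*, 280, 2001.

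C. Grimm, A. Barreto, S. Singh, and D. Silver. The value equivalence principle for model-based reinforcement learning. *NeurIPS*, 2020.

C. Grimm, A. Barreto, G. Farquhar, D. Silver, and S. Singh. Proper value equivalence. *NeurIPS*, 2021.

C. Grimm, A. Barreto, and S. Singh. Approximate value equivalence. *NeurIPS*, 2022.

N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, and R. E. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.

A. Krishnamurthy, A. Agarwal, and J. Langford. PAC reinforcement learning with rich observations. *NeurIPS*, 2016.

Z. Mhammedi. Sample and oracle efficient reinforcement learning for MDPs with linearly-realizable value functions. *COLT*, 2025.

Z. Mhammedi, D. J. Foster, and A. Rakhlin. The power of resets in online reinforcement learning. *NeurIPS*, 2024.

J. Schrittwieser et al. Mastering Atari, Go, chess and shogi by planning with a learned model. *Nature*, 588, 2020.

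W. Sun, N. Jiang, A. Krishnamurthy, A. Agarwal, and J. Langford. Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches. *COLT*, 2019.

V. Tkachuk, G. Weisz, and C. Szepesvári. Trajectory data suffices for statistically efficient learning in offline RL with linear $q^\pi$-realizability and concentrability. *NeurIPS*, 2024.

G. Weisz, A. György, and C. Szepesvári. Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. *NeurIPS*, 2023.

T. Xie, D. J. Foster, Y. Bai, N. Jiang, and S. M. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.

T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science*, 4(2), 2022.

# A Appendix

## A.1 Proofs

Throughout, $a^-(s)$ is an action that minimizes $q_*(s,\cdot)$. We often use $H\alpha\le1$.

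**Proposition 1** (what an APVE model knows).

*Proof.* No state is visited twice. Hence $q_\pi(s,a)=v_{\pi'}(s)$, where $\pi'$ is $\pi$ with its action at $s$ replaced by $a$, and the same holds in the model. So $\|\tilde q_\pi-q_\pi\|\le\eta$ for all $\pi\in\Pi_{\det}$. Maximizing over $\pi$ gives $\|\tilde q_*-q_*\|\le\eta$.

Let $\pi^W$ follow $\pi$ before layer $h$, take $a^-$ on $W$, and follow $\pi_*$ everywhere else. Then
$$v_{\pi^\emptyset}(s_1)-v_{\pi^W}(s_1)=\sum_{s\in W}\mu_\pi(s)g_*(s),\qquad
\tilde v_{\pi^\emptyset}(s_1)-\tilde v_{\pi^W}(s_1)=\sum_{s\in W}\tilde\mu_\pi(s)\tilde g(s),$$
where $\tilde g(s)\equiv\tilde q_{\pi_*}(s,\pi_*(s))-\tilde q_{\pi_*}(s,a^-(s))$. The two left-hand sides differ by at most $2\eta$. Also $\|\tilde g-g_*\|\le2\eta$ and $\sum_{s\in W}\tilde\mu_\pi(s)\le1$. Eq. 3 follows. ∎

**Proposition 2** (residuals).

*Proof.* 1. When the indicator in Eq. 5 equals one, the sum there equals
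$$u_j(s_h)-\sum_{t=h}^{\tau_j-1}r_t-u_j(s_{\tau_j})-\sum_{t=h+1}^{\tau_j-1}\big(u_j(s_t)-f_j(s_t,\bar a)\big).$$
Each term of the last sum lies in $[0,\alpha]$ because $s_t\notin D_j$. The whole expression therefore lies in $[-3,1]$. Given $s_h=s\in D_j$, the indicator equals one with probability $1/A$. This gives all three bounds.

2. Along an episode of $\pi_j$ we have $f_j(s_t,a_t)\ge u_j(s_t)-\alpha$. Therefore
$$\mathbb E_{\pi_j}\sum_{t=1}^H\big(f_j(s_t,a_t)-r_t-u_j(s_{t+1})\big)\ge u_j(s_1)-v_{\pi_j}(s_1)-H\alpha.$$
Since $s_1\in D_j$, the visits to $D_j$ cut this sum into segments. A segment starting at $s$ takes action $\pi_j(s)$ and then takes $\bar a$ until the next visit. Its conditional mean is thus $b_j(s)$, and the left-hand side equals $\sum_s\mu_j(s)b_j(s)$.

3. By the Bellman optimality equation, the $t$-th term of Eq. 5 for $j=\circ$ has conditional mean at most $2\eta$ in absolute value, given the history up to $(s_t,a_t)$. That history determines both the indicator and whether $t<\tau_\circ$. There are at most $H$ terms, and $A$ times the indicator has conditional mean at most one given $s_h$. ∎

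**Proposition 3** (from losses to policies).

*Proof.* Let $\nu^t$ and $\ell^t$ be the distribution and losses of round $t$, and put $x^t_j\equiv\ell^t_j-u_j(s_1)/H$. Then $\lambda|x_j^t|\le1$. Let $\Phi_t\equiv\frac1N\sum_j\exp(-\lambda\sum_{t'\le t}x^{t'}_j)$. Since $e^{-z}\le1-z+z^2$ for $z\ge-1$,
$$\ln\frac{\Phi_t}{\Phi_{t-1}}\le-\lambda\sum_j\nu^t_j\big(x^t_j-\lambda(x^t_j)^2\big).$$
We also have $\Phi_0=1$ and $\ln\Phi_T\ge-\ln N-\lambda\sum_tx^t_\circ$. Hence
$$\frac1T\sum_{t=1}^T\Big[\sum_j\nu^t_j\big(x^t_j-\lambda(x^t_j)^2\big)-x^t_\circ\Big]\le\frac{\ln N}{\lambda T}\le\alpha.\tag{14}$$

Now use $(x_j^t)^2\le2(\ell_j^t)^2+2$ together with Eqs. 6 and 7. Conditionally on the earlier rounds, the bracket in Eq. 14 has mean at least
$$B(\nu^t)-\frac1H\sum_j\nu^t_ju_j(s_1)+\frac{u_\circ(s_1)}H-2\alpha-2\lambda.$$
By part 2 of Proposition 2 and $u_\circ(s_1)\ge v_*(s_1)-\eta$, this is at least
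$$\frac1H\Big(v_*(s_1)-\eta-\sum_j\nu^t_jv_{\pi_j}(s_1)\Big)-3\alpha-2\lambda.$$
Taking expectations in Eq. 14 bounds the expected suboptimality of the output by $\eta+H(4\alpha+2\lambda)\le7H\alpha\le\epsilon$. ∎

**Proposition 4** (models as witnesses).

*Proof.* Note that $\lambda=1/(36AK)$. Proposition 2 gives
$$|Y_j|\le4A,\qquad|\mathbb E[Y_j\,|\,s]|\le4,\qquad\mathbb E[Y_j^2\,|\,s]\le(3\sqrt A+1)^2\le16A.$$
All losses vanish when $n(s)<1/K$. Hence $|\ell_j|\le3AK+8AK\le1/(2\lambda)$.

*Eq. 6.* By the definition of $\omega_j$,
$$\sum_k\nu_k\ell^{\rm wit}_k=\mathbf 1\{s\in D_J\}\Big(Y_J-\sum_j\nu_j\omega_jY_j\Big).$$
Adding $\sum_j\nu_j\ell_j^{\rm def}$, and noting that $Y_J=0$ for $s\notin D_J$, gives Eq. 11.

We have $2\lambda\ell_j^2\le4\lambda(\ell^{\rm def}_j)^2+4\lambda(\ell^{\rm wit}_j)^2$. For the defendants,
$$4\lambda\,\mathbb E\Big[\sum_j\nu_j(\ell^{\rm def}_j)^2\,\Big|\,J,s\Big]\le36\lambda A\cdot\mathbf 1\{s\in D_J\}\sum_j\nu_j\chi_j\omega_j^2,$$
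which is exactly the last term of Eq. 11. Therefore
$$\mathbb E\sum_j\nu_j(\ell_j-2\lambda\ell_j^2)\ge\mathbb E\,Y_J-4\lambda\,\mathbb E\sum_k\nu_k(\ell^{\rm wit}_k)^2.\tag{15}$$

Since $\sum_j\nu_j\omega_{kj}\le1$, the variable $Y_J-\sum_j\nu_j\omega_{kj}Y_j$ has second moment at most $64A$ given $(J,s)$. By Eqs. 2 and 9,
$$4\lambda\,\mathbb E\sum_k\nu_k(\ell^{\rm wit}_k)^2\le256\lambda A\,\mathbb E\,\frac{\mathbf 1\{s\in D_J\}}{n(s)}\le256\lambda AC\le\frac{8C}K.$$

Next, for $s\in D_j$,
$$\chi_j\,(b_j-\omega_j/K)\ge b_j-\mathbf 1\{n<1/K\}-\omega_j/K.$$
This is an equality if $\chi_j=1$. If $\chi_j=0$, the right-hand side is at most $b_j-1\le0$. Multiply by $\nu_j\mu_j(s)/H$ and sum over $j$ and $s\in D_j$. The indicator contributes at most $C/K$ by Eqs. 2 and 9. The last term contributes at most $C/K$ by Eq. 2 and $\sum_j\nu_j\omega_j\le1$. So $\mathbb E\,Y_J\ge B(\nu)-2C/K$, and the right-hand side of Eq. 15 is at least $B(\nu)-10C/K=B(\nu)-\alpha$.

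*Eq. 7.* Part 3 of Proposition 2 gives $\mathbb E\,\ell^{\rm def}_\circ\le2KH\eta$.

For the witness's loss, condition on $h$. Only states $s\in\mathcal S_h\cap D_\circ$ with $n(s)\ge1/K$ contribute. Fix one and put
$$x_j\equiv\mu_j(s)\mathbf 1\{s\in D_j\},\quad\tilde x_j\equiv\mu^\circ_j(s)\mathbf 1\{s\in D_j\},\quad x\equiv\sum_j\nu_jx_j,\quad\tilde x\equiv\sum_j\nu_j\tilde x_j.$$
The event that $J=j$, $s_h=s$ and $s\in D_j$ has probability $\nu_jx_j$. So the contribution of $s$ to $\mathbb E[\ell_\circ^{\rm wit}\,|\,h]$ is
$$\frac1{n(s)}\sum_j\nu_j\,(x_j-x\,\omega_{\circ j})\,\mathbb E[Y_j\,|\,s].$$
If $\tilde x>0$, then $\omega_{\circ j}=\tilde x_j/\tilde x$ and
$$\sum_j\nu_j|x_j-x\,\omega_{\circ j}|\le\sum_j\nu_j|x_j-\tilde x_j|+|\tilde x-x|\le2\sum_j\nu_j|x_j-\tilde x_j|.$$
If $\tilde x=0$, then all $\tilde x_j$ and $\omega_{\circ j}$ vanish, and the same bound holds. The contribution of $s$ is thus at most $8K\sum_j\nu_j|\mu_j(s)-\mu_j^\circ(s)|$.

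For $h=1$ this is zero. For $h\ge2$, apply Eq. 3 separately to the states where $\mu_j-\mu^\circ_j$ is positive and to those where it is negative. With Eq. 4 this gives
$$\sum_{s\in\mathcal S_h\cap D_\circ}|\mu_j(s)-\mu^\circ_j(s)|\le\frac{16\eta}\alpha.$$
Altogether, $\mathbb E\,\ell_\circ\le2KH\eta+128K\eta/\alpha\le130K\eta/\alpha=1300C\eta/\alpha^2\le\alpha$. ∎

**Proposition 5** (sources of low decision rank).

*Proof.* 1. The matrix with entries $\sum_{s\in W}\tilde\mu_\pi(s)g_*(s)$ factors through the model's transition matrix from layer $h-1$. It therefore has rank at most $d$. By Eq. 3 it is entrywise within $4\eta$ of $G_h$.

2. We adapt the maximal-volume argument of Goreinov and Tyrtyshnikov [2001]. For $W\subseteq\mathcal S_h$ and $x\in\mathcal S_{h-1}\times\mathcal A$, let
$$z_W(x)\equiv\sum_{s\in W}p(s|x)g_*(s)=q_*(x)-q_{\sigma_W}(x),$$
where $\sigma_W\in\Pi_{\det}$ takes $a^-$ on $W$ and follows $\pi_*$ elsewhere. The map $W\mapsto z_W$ is additive over disjoint sets.

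Let $\Delta_0\equiv1$. Let $\Delta_i$ be the largest value of $|\det(z_{W_b}(x_a))_{a,b\le i}|$ over all $x_1,\dots,x_i$ and all *pairwise disjoint* $W_1,\dots,W_i$. Put $\zeta\equiv2(d+1)\eta$.

Suppose that $\Delta_{i+1}>\zeta\Delta_i$ for every $i\le d$, and let $M$ attain $\Delta_{d+1}$. Then $M$ is invertible, and by Cramer's rule the entries of $M^{-1}$ are at most $\Delta_d/\Delta_{d+1}$ in absolute value. Every nonzero $y\in\{-1,0,1\}^{d+1}$ thus satisfies
$$\|My\|\ge\frac{\Delta_{d+1}}{(d+1)\Delta_d}>2\eta.$$
The $2^{d+1}>N$ unions $W$ of the sets defining $M$ then give functions $q_{\sigma_W}$ that are pairwise more than $2\eta$ apart. Two of them are within $\eta$ of the same hypothesis, a contradiction.

So there is a first $i\le d$ with $\Delta_{i+1}\le\zeta\Delta_i$, and for this index $\Delta_i>0$. Let $x_a$, $W_b$ and $M$ attain $\Delta_i$, and define
$$e_W(x)\equiv z_W(x)-\sum_{a,b\le i}z_{W_b}(x)\,(M^{-1})_{ba}\,z_W(x_a).$$
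By the Schur complement formula, $|e_W(x)|\,\Delta_i$ is the absolute determinant of $M$ bordered by row $x$ and column $W$. If $W$ is disjoint from every $W_b$, this is at most $\Delta_{i+1}$. The same bound holds if $W\subseteq W_b$, because subtracting column $W$ from column $W_b$ makes the sets disjoint.

Any $W$ splits into at most $i+1$ sets of these two kinds. By additivity, $\|e_W\|\le(i+1)\zeta\le2(d+1)^2\eta$. Finally, $G_h(\pi,W)$ is the average of $z_W(x)$ under the state-action distribution of $\pi$ at layer $h-1$. Averaging $z_W-e_W$ instead gives a matrix of rank at most $i\le d$ within the stated tolerance. ∎

**Proposition 6** (witnesses without models).

*Proof.* Since $|X_{jk}|,|X'_{jk}|\le3AK$, we have $|\ell_j|\le3AK+18\kappa A^2K^2\le1/(2\lambda)$.

*Eq. 6.* The product terms cancel in the average, so
$$\sum_j\nu_j\ell_j=\sum_k\nu_kX_{Jk}=\mathbf 1\{n(s)\ge1/K\}\,Z_J.$$
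By $b_j\le1$ and Eqs. 2 and 9, this has mean at least $B(\nu)-C/K=B(\nu)-\alpha/2$.

For the second moments, first note that $\mathbb E\sum_k\nu_kX_{Jk}^2\le9AK$. Given $(J,s,s')$, the vectors $Z$ and $Z'$ are independent, and
$$\sum_j\nu_j\,\mathbb E\big[Z_j^2(Z_j')^2\,\big|\,J,s,s'\big]\le81A^2n(s'),\qquad\sum_k\nu_kw_k(s)^2w_k(s')^2\le\frac{K^2}{n(s')}.$$
Hence $\mathbb E\sum_{j,k}\nu_j\nu_k(X_{jk}X'_{jk})^2\le81A^2K^2$. Each $\ell_j$ is a sum of three terms, so Jensen's inequality gives
$$\mathbb E\sum_j\nu_j\ell_j^2\le3\,(9AK+162A^2K^2\kappa^2)\le513A^2K^2\kappa^2.$$
Multiplied by $2\lambda$, the right-hand side equals $\alpha/2$. This proves Eq. 6.

*Eq. 7.* Condition on $h$. Given $J=i$, the variables $X_{jk}$ and $X'_{jk}$ are independent with common mean $M_k(i,j)$. Part 3 of Proposition 2 then gives $\mathbb E[\ell_\circ^{\rm def}\,|\,h]\le\kappa(2KH\eta)^2$.

For an $N\times N$ matrix $M$, write $\operatorname{tr}_\nu M\equiv\sum_j\nu_jM(j,j)$ and $|M|_\nu^2\equiv\sum_{i,j}\nu_i\nu_jM(i,j)^2$. Then
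$$\mathbb E[\ell^{\rm wit}_\circ\,|\,h]=\operatorname{tr}_\nu M_\circ-\kappa|M_\circ|_\nu^2.$$

We claim that $M_\circ$ is entrywise within $\rho\equiv12K\eta/\alpha$ of a matrix $M'$ of rank at most $d$. For $h=1$ all rows of $M_\circ$ are equal, so we may take $M'=M_\circ$. For $h\ge2$, Eq. 4 lets us write $w_\circ b_j=(6K/\alpha)\,g_*y_j$ on $\mathcal S_h$, for some $y_j$ with $\|y_j\|\le1$. Therefore
$$M_\circ(i,j)=\frac{6K}\alpha\int_0^1\Big(G_h(\pi_i,\{y_j>z\})-G_h(\pi_i,\{y_j<-z\})\Big)dz.$$
Replace $G_h$ here by its approximation of rank at most $d$. The resulting columns lie in a space of dimension at most $d$, and each entry changes by at most $\rho$. This proves the claim.

The matrix with entries $\sqrt{\nu_i\nu_j}\,M'(i,j)$ has rank at most $d$, so its trace is at most $\sqrt d$ times its Frobenius norm. That is, $\operatorname{tr}_\nu M'\le\sqrt d\,|M'|_\nu$. It follows that
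$$\operatorname{tr}_\nu M_\circ\le\rho+\sqrt d\,(|M_\circ|_\nu+\rho)\le2\sqrt d\,\rho+\kappa|M_\circ|_\nu^2+\frac d{4\kappa}.$$
Combining the two losses,
$$\mathbb E\,\ell_\circ\le4\kappa K^2H^2\eta^2+\frac{24\sqrt d\,K\eta}\alpha+\frac\alpha4.$$
The assumption on $\eta$ reads $\eta\le\alpha^2/(96\sqrt d\,K)$. Each of the first two terms is then at most $\alpha/4$. ∎

**Proposition 7** (lower bound).

*Proof.* Let $\mathcal S_h=\mathcal A^{h-1}$, and let each action append itself to the current state. The coverability is $A^{H-1}=C$. Rewards are zero except at the last step. For $x\in\mathcal A^H$, environment $x$ pays a Bernoulli reward with mean $\frac12+4\epsilon$ if the action sequence is $x$, and with mean $\frac12$ otherwise.

Model $x$ has the same rewards, and the same transitions along the path $x$. It sends every other state-action pair to one fixed off-path state of the next layer. Its rank and coverability are at most $2$. Under any policy, all off-path states have value $\frac12$ in both the model and the environment. Values on the path then agree by backward induction, so model $x$ is $0$-APVE for environment $x$.

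Let $N=AC\ge4$, and suppose that the agent uses $T\le N/(512\epsilon^2)$ episodes. Let $P_x$ be the law of its interaction and output in environment $x$. Let $P_0$ be the corresponding law when all means equal $\frac12$, and let $T_x$ count the episodes that play $x$. Then
$$\mathrm{KL}(P_0\|P_x)=-\tfrac12\ln(1-64\epsilon^2)\,\mathbb E_0T_x\le64\epsilon^2\,\mathbb E_0T_x.$$
Under $P_0$, the probabilities that the output policy plays $x$ sum to one over $x$. By Pinsker's and Jensen's inequalities, the probability under $P_x$ that it plays $x$, averaged over $x$, is at most
$$\frac1N+\sqrt{\frac{32\epsilon^2T}N}\le\frac12.$$
In some environment the expected suboptimality is therefore at least $2\epsilon$. ∎
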